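# Stubborn Sets of Transactions (with Proofs)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial-order reduction (POR) explores a subset of the enabled actions. Transaction reduction (TR) merges the steps of a thread, but schedules every thread. Laarman's stubborn TR finds transactions dynamically in order to check invariants. It leaves open how to combine TR with POR, and how to do without processes.

We give one reduction theorem that does both. Transactions are formed within sets of actions chosen per state, and only some of them are explored. Under an ignoring proviso, the reduction preserves the visible traces of finite runs. Under provisos for infinite runs, it preserves their traces too. Strong stubborn set POR for deterministic actions is an instance. So is stubborn TR after two repairs, without which we show that it misses errors.

For programs with shared variables and counters, we compute an inclusion-minimal selection that passes a syntactic test, in time polynomial in the program and its transaction graphs. On a family of programs with $O(p)$ actions, this leaves at most $4p+2$ states, where stubborn sets, swap-based POR and repaired stubborn TR each leave at least $2^p$.

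## 1 Introduction

POR [7, 20] selects a set $B$ of actions in each state $\sigma$ and explores only the enabled ones among them. The central condition on a stubborn set $B$ is that a selected action $\alpha$ can be moved in front of any sequence $v$ of unselected actions [15]:

$$\textbf{D1}\qquad \sigma\xrightarrow{v\alpha}\rho \quad\text{implies}\quad \sigma\xrightarrow{\alpha v}\rho .$$

TR [14, 5] instead merges steps of one thread into a *transaction*. This consists of a pre-phase of right movers, a commit, and a post-phase of left movers. TR can thus exploit semaphore operations, which commute in one direction only. Between transactions, however, it schedules all threads.

Laarman's *stubborn transaction reduction* (STR) [12], which builds on [9], decides in each state which actions are movers. Its main theorem states that invariants are preserved. The combination of TR with POR and a process-less definition are both posed there as open problems.

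Two programs show what is at stake. In both, the semaphore $m$ is initially 1.

$$\mathit{program1} := \big\Vert_{i=1}^{p}\ \{\,P(m);\ x_i:=1;\ V(m)\,\}$$

$$\mathit{program2} := \big\Vert_{i=1}^{p}\ \big(\{\,P(m);\ x_i:=1\,\}\ \Vert\ \{\,\mathrm{await}(x_i=1);\ V(m)\,\}\big)$$

In *program1* the $P$ operations disable each other, so POR explores them all. TR makes each thread atomic, but still visits all $2^p$ sets of finished threads. Yet a complete transaction restores $m$. It can therefore be moved in front of anything the other threads do, although its first action cannot, and one order of the threads suffices. In *program2* the same argument applies, but the transaction spans two threads.

One cannot simply run a stubborn set algorithm on top of STR. It would need to know the future transactions of the unselected threads, and STR determines those in the very states that POR wants to skip. We therefore compare a *whole* selected transaction with the *individual* unselected actions. We also replace threads by *lanes*, which are disjoint sets of actions chosen anew in each state. Our contributions are:

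1. A process-less reduction theorem that combines TR and POR. Under an ignoring proviso it preserves all finite traces of visible actions, and hence invariants (Theorem 1). With finiteness, key and cycle provisos, it extends to infinite runs (Theorem 2).
2. A selection algorithm for programs with shared variables and counters. It is polynomial in the program and its transaction graphs and needs no ignoring proviso (Theorem 3).
3. A derivation of strong stubborn set POR, for deterministic actions, and of STR as instances (Corollaries 1 and 2). STR needs two repairs for this, and we give a counterexample for each.
4. An exponential separation from stubborn sets, from swap-based POR, from repaired STR, and from thread-based TR followed by either kind of POR (Theorem 4).

The reduction does not preserve deadlocks or branching-time properties, and we report no experiments. All proofs are in Appendix A.

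## 2 Preliminaries

**Transition systems.** A transition system is a tuple $\mathit{TS}=\langle S,T,A,\sigma_0\rangle$ with finitely many actions $A$ and $T\subseteq S\times A\times S$. Actions may be nondeterministic. We write $\sigma\xrightarrow{w}\rho$ if a path labelled $w$ leads from $\sigma$ to $\rho$, and $\sigma\xrightarrow{w}$ if $w$ is executable from $\sigma$. We denote a path by its word when the states are clear, and write $\mathrm{last}(u)$ for the end state of a path $u$. An $X$-path uses only actions in $X$, and $w|_X$ is the projection of $w$ on $X$.

**Traces.** Some actions are *visible*, and $\mathrm{vis}(w)$ is the projection of $w$ on them. A word is *invisible* if this projection is empty. The *traces* of $\mathit{TS}$ are the words $\mathrm{vis}(w)$ of its finite paths from $\sigma_0$. The *$\omega$-traces* are those of its infinite paths from $\sigma_0$. An $\omega$-trace may be a finite word.

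To check an invariant $\varphi$, we add an action $\mathit{err}$ that loops on the states violating $\varphi$, and make it the only visible action. Then $\varphi$ is invariant iff $\mathit{err}$ is not a trace.

**POR relations.** Action $\alpha$ *right-commutes* with $\beta$, and $\beta$ *left-commutes* with $\alpha$, if $\sigma\xrightarrow{\alpha\beta}\rho$ always implies $\sigma\xrightarrow{\beta\alpha}\rho$. An action that never disables $\varphi$ right-commutes with $\mathit{err}$. One that never enables $\varphi$ left-commutes with $\mathit{err}$. Two deterministic actions *strongly commute* if, wherever both are enabled, both orders are executable and reach the same state.

Let $\mathit{en}(\sigma)$ be the set of actions enabled at $\sigma$. A *necessary enabling set* (NES) of $\alpha\notin\mathit{en}(\sigma)$ is a set of actions that meets every path from $\sigma$ to a state enabling $\alpha$. A set $B$ is *closed at $\sigma$* if it includes a NES of each of its disabled actions. The definitions give at once:

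**N** If $B$ is closed at $\sigma$, then the first $B$-action on any path from $\sigma$ is in $\mathit{en}(\sigma)$.

**POR.** A *strong stubborn set* at $\sigma$ is a closed set $B$ whose enabled actions strongly commute with all actions outside $B$. It contains an enabled action if there is one. Two provisos are added to preserve $\varphi$ [12, 21].

- *Visibility:* if an enabled action of $B$ can change $\varphi$, then $B$ contains all actions that can.
- *Ignoring:* every action enabled at a visited state $\sigma$ is explored at some state that the reduced system reaches from $\sigma$.

**Stubborn transaction reduction.** In [12], $A$ is partitioned into threads $A_i$, and movers are defined per state.

- A step $\sigma\xrightarrow{\alpha}\sigma'$ of thread $i$ is a *dynamic right mover* if some $B$ is closed at $\sigma$, $B\cap\mathit{en}(\sigma)=\{\alpha\}$, $B\cap\mathit{en}(\sigma')\subseteq A_i$, and $\alpha$ right-commutes with all actions outside $B$.
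- Thread $i$ is a *dynamic left mover* at $\sigma$ if some $B$ is closed at $\sigma$, $B\cap\mathit{en}(\sigma)=A_i\cap\mathit{en}(\sigma)$, and these enabled actions left-commute with all actions outside $B$. We treat the actions of a thread as mutually dependent, as is usual, and so take $A_i\subseteq B$.

A thread stays in its pre-phase along right movers that do not disable $\varphi$. After that, it stays in its post-phase while it is a left mover and none of its enabled actions enables $\varphi$. Otherwise the transaction ends in an *external* state. One state of each bottom strongly connected component (SCC) of post-phase states is also made external.

## 3 Stubborn Sets of Transactions

We first define transactions for an arbitrary set of actions and say when a collection of them suffices in a state. We then state the reduction theorems. Finally, we show how to establish their conditions from the program text.

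### 3.1 Schemes and plans

**Definition 1 (Scheme).** Let $C\subseteq A$ and $\tau\in S$. A word is *remote* if it has no action of $C$. A *scheme for $C$ at $\tau$* is a prefix-closed set of finite $C$-paths from $\tau$, partitioned into $\mathsf{Pre}$, $\mathsf{Post}$ and $\mathsf{Ext}$, such that:

- The empty path is in $\mathsf{Pre}$.
- Every extension of a $\mathsf{Pre}$ path by one $C$-step is in the scheme. Every such extension of a $\mathsf{Post}$ path is in $\mathsf{Post}\cup\mathsf{Ext}$. No proper extension of an $\mathsf{Ext}$ path is in the scheme.
- On each path, only the step that leaves $\mathsf{Pre}$, the *commit*, may be visible.

The paths in $\mathsf{Ext}$ are the *transactions*. For all finite remote words $x$ we require:

**R** If $u\in\mathsf{Pre}$ and $\mathrm{last}(u)\xrightarrow{x}\rho$, then $\tau\xrightarrow{xu}\rho$.

**L** If $u\in\mathsf{Post}$, $\alpha\in C$ and $\mathrm{last}(u)\xrightarrow{x\alpha}\rho$, then $\mathrm{last}(u)\xrightarrow{\alpha x}\rho$.

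**F** If $u\in\mathsf{Post}$ and $\mathrm{last}(u)\xrightarrow{x}$, then $\mathrm{last}(t)\xrightarrow{x}$ for some transaction $t$ that extends $u$.

So a pre-phase moves right, a post-phase moves left, and a post-phase can be finished without obstructing remote behavior. These are Lipton's conditions with $C$ in the role of a thread. The set $C$ need not be sequential.

**Definition 2 (Plan).** A *plan at $\sigma$* has pairwise disjoint sets of actions, its *lanes*. The actions in no lane form the set $O$ of *outside* actions. For every lane and every $\tau$ reachable from $\sigma$ by an $O$-path, including $\sigma$, the plan has a scheme for that lane at $\tau$. We require:

**H** If $\sigma\xrightarrow{v}\tau$ with $v\in O^*$ and $t$ is a transaction at $\tau$, then some transaction $t'$ at $\sigma$ satisfies $\mathrm{last}(t')\xrightarrow{v}\mathrm{last}(t)$ and $\mathrm{vis}(t'v)=\mathrm{vis}(vt)$.

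The plan is *covering* if every $O$-path from $\sigma$ is invisible. A transaction $t$ at $\sigma$ is a *key* if it is invisible and $\sigma\xrightarrow{v}$ implies $\mathrm{last}(t)\xrightarrow{v}$ for all $v\in O^*$.

Condition **H** hoists a transaction in front of outside actions. It is **D1** for whole transactions, and it asks nothing of their proper prefixes. The schemes at states $\tau\ne\sigma$ belong to the plan at $\sigma$. They only justify the reduction and are never computed.

### 3.2 Reduced transaction systems

**Definition 3 (Reduced transaction system).** Starting at $\sigma_0$, choose a plan for every state $\sigma$ that is reached. For every transaction $t$ of that plan at $\sigma$, add a transition labelled $t$ from $\sigma$ to $\mathrm{last}(t)$. The result is a *reduced transaction system* (RTS).

Plans at different states need not be related. The following lemma shows that every path either can be made to start with a selected transaction, or does not need its lane actions at all. Let $d(w)$ be the position of the first visible action of $w$.

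**Lemma 1 (Gathering).** *Fix a plan at $\sigma$ and a path $w$ from $\sigma$. If $w$ is infinite, assume that $\mathit{TS}$ is finitely branching and that each scheme of the plan is finite. Then (a) or (b) holds.*

*(a) There are a transaction $t$ at $\sigma$ and a path $w'$ from $\mathrm{last}(t)$ with $\mathrm{vis}(tw')=\mathrm{vis}(w)$. The path $w'$ is shorter than $w$ if $w$ is finite, and infinite otherwise. If $t$ is invisible and $w$ is not, then $d(w')\le d(w)$, strictly so if the plan is covering.*

*(b) The word $w|_O$ is executable from $\sigma$, $\mathrm{vis}(w|_O)=\mathrm{vis}(w)$, and $w|_O$ is infinite if $w$ is.*

As in POR, outside actions must not be ignored forever.

**S** For every state $\sigma$ of the RTS and every $\beta\in\mathit{en}(\sigma)$, a possibly empty sequence of keys leads from $\sigma$ to a state whose plan is covering or has $\beta$ in a lane.

**Theorem 1 (Reduction).** *An RTS that satisfies **S** has the same traces as $\mathit{TS}$. In particular, it preserves an invariant encoded by $\mathit{err}$.*

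Proviso **S** holds trivially when all plans are covering.

**Theorem 2 (Infinite runs).** *Let $\mathit{TS}$ be finitely branching. An RTS has the same $\omega$-traces as $\mathit{TS}$ if*

1. *each scheme is finite,*
2. *each of its states with an infinite outside path has a key, and*
3. *each of its infinite paths passes infinitely often through a state with a covering plan.*

Such an RTS preserves every property of the visible action sequences of infinite runs, including liveness properties.

### 3.3 Computing plans

**Counter programs.** A state of a *counter program* assigns values to data variables and natural numbers to counters. An action $\alpha$ has finitely many *tests* on data variables, a deterministic assignment to data variables, and vectors $\alpha^-,\alpha^+$ of natural numbers indexed by the counters. It is enabled if its tests hold and the counters are at least $\alpha^-$. It then performs its assignment and adds $\alpha^+-\alpha^-$ to the counters. Tests and assignments read data variables only. The model includes Petri nets and shared-memory programs with semaphores.

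We say that $\alpha$ *takes* $m$ if $\alpha^-(m)>0$ and *gives* $m$ if $\alpha^+(m)>0$. It *feeds* $\beta$ if it gives a counter that $\beta$ takes. Two actions *conflict* if one writes a data variable that the other reads or writes.

**Lemma 2.** *Suppose no action of the word $u$ conflicts with an action of the word $x$.*

*(a) If no action of $u$ feeds an action of $x$, then $\pi\xrightarrow{ux}\rho$ implies $\pi\xrightarrow{xu}\rho$.*

*(b) If $\pi\xrightarrow{u}\pi'$, $\pi\xrightarrow{x}$, and $\pi'(m)\ge\pi(m)$ for every counter $m$ taken in $x$, then $\pi'\xrightarrow{x}$.*

*(c) If $ux$ and $xu$ are both executable from $\pi$, they reach the same state.*

**Live actions.** An *obstacle* of $\beta$ at $\pi$ is a test of $\beta$ that is false at $\pi$, or a counter $m$ with $\pi(m)<\beta^-(m)$. A set of actions *touches* the obstacle if one of its members writes a variable of that test, or gives that counter.

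For $E\subseteq X\subseteq A$, let $\mathrm{Live}_E(\pi,X)$ be the least set $\Lambda\supseteq E$ that contains every $\beta\in X$ all of whose obstacles at $\pi$ are touched by $\Lambda$. This set grows with $E$ and with $X$.

The parameter $E$ accounts for outside actions that may have fired earlier. A state $\tilde\pi$ is an *$E$-variant* of $\pi$ if:

- they agree on the data variables that no action of $E$ writes,
- $\tilde\pi(m)\le\pi(m)$ whenever no action of $E$ gives $m$, and
- $\tilde\pi(m)\ge\pi(m)$ whenever no action of $E$ takes $m$.

**Lemma 3.** *Let $\tilde\pi$ be an $E$-variant of $\pi$ and $\Lambda=\mathrm{Live}_E(\pi,X)$. Every $X$-path from $\tilde\pi$ is a $\Lambda$-path. An action with an obstacle at $\pi$ that $\Lambda$ does not touch is disabled throughout that path.*

**Transaction graphs.** Fix a state $\sigma$ and any partition of $A$ into candidate lanes. For a lane $C$, put $\Lambda_E(\pi)=\mathrm{Live}_E(\pi,A\setminus C)$.

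A $C$-step $\pi\xrightarrow{\alpha}\pi'$ is *$E$-right* if $\alpha$ is invisible and neither conflicts with nor feeds an action of $\Lambda_E(\pi')$. A state $\pi$ is *$E$-left* if:

- each $\alpha\in C$ enabled at $\pi$ is invisible, conflicts with no action of $\Lambda_E(\pi)$, and takes no counter that such an action takes or gives, and
- each $\alpha\in C$ disabled at $\pi$ has an obstacle that $\Lambda_E(\pi)$ does not touch.

The nodes of the *transaction graph* $G_C$ carry a state and a phase. The root carries $(\sigma,\mathsf{Pre})$ and has no incoming edges. Other nodes are identified by state and phase. A node $(\pi,h)$ with $h\ne\mathsf{Ext}$ has an edge for every $C$-step $\pi\xrightarrow{\alpha}\pi'$. The edge leads to $(\pi',h')$, where

$$h'=\begin{cases}\mathsf{Pre}&\text{if } h=\mathsf{Pre}\text{ and the step is }\emptyset\text{-right},\\ \mathsf{Post}&\text{otherwise, if }\pi'\text{ is }\emptyset\text{-left},\\ \mathsf{Ext}&\text{otherwise.}\end{cases}$$

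Any node other than the root may optionally be *cut*, that is, made $\mathsf{Ext}$ and left without successors. A size budget can thus keep the graph finite and stop a large lane from absorbing the whole search. We assume that $G_C$ is finite. As in [12], we finally cut one node in each bottom SCC of $\mathsf{Post}$ nodes, and we discard unreachable nodes. Every $\mathsf{Post}$ node then reaches an $\mathsf{Ext}$ node.

**Definition 4 (Admissible selection).** A lane $C$ *tolerates* a set $E\subseteq A\setminus C$ if $G_C$ satisfies:

**T1** If a path from the root contains an edge that is not $E$-right and ends in a node $(\pi,h)$ with $h\neq\mathsf{Ext}$, then $\pi$ is $E$-left and the node reaches an $\mathsf{Ext}$ node.

**T2** No edge label conflicts with an action of $E$.

**T3** At every node that is not $\mathsf{Ext}$, each disabled action of $C$ has an obstacle that $E$ does not touch.

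**T4** At every node $(\pi,\mathsf{Ext})$, we have $\pi(m)\ge\sigma(m)$ for each counter $m$ taken by an action of $E$.

For a set $I$ of lanes, let $E_I=\mathrm{Live}_\emptyset(\sigma,A\setminus\bigcup I)$. The selection $I$ is *admissible* if each of its lanes tolerates $E_I$ and $E_I$ has no visible action.

Condition **T4** looks only at the end of a transaction. This allows selected and outside actions to compete for a semaphore.

**Lemma 4.** *An admissible selection is the set of lanes of a covering plan. The transactions of this plan at $\sigma$ are the paths from the root to an $\mathsf{Ext}$ node in the selected graphs. The invisible ones among them are keys.*

The set of all lanes is admissible. Algorithm 1 shrinks it in the manner of the deletion algorithm for stubborn sets [13, 21].

**Algorithm 1.** Selecting lanes in a state $\sigma$.

```
I := all lanes
for each lane C do
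    if C ∈ I then
        J := I \ {C}
        while some D ∈ J does not tolerate E_J do J := J \ {D}
        if E_J has no visible action then I := J
return I
```

**Theorem 3.** *For each state of a counter program, fix a partition into lanes and finite transaction graphs.*

1. *Algorithm 1 returns an inclusion-minimal admissible selection. Its running time is polynomial in the sizes of the program and the graphs, counting the evaluation of a test as one step.*
2. *The resulting RTS has the same traces as the program. It is a subgraph of the RTS that always selects all lanes.*
3. *Suppose the graphs are acyclic, and all lanes are selected whenever the returned selection has no invisible transaction. Then the $\omega$-traces are preserved as well.*

## 4 Comparison with TR and POR

**POR as an instance.** Use a single lane, and let every step of it be a transaction.

**Corollary 1.** *For deterministic actions, strong stubborn set POR with the visibility and ignoring provisos yields, up to $\mathit{err}$ loops, an RTS that satisfies **S**.*

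**Two repairs of STR.** At the other extreme, the lanes are the threads and no action is outside. Here we must strengthen the conditions of [12], because its Theorem 4 fails as printed. Our examples concern the arXiv text, and we make no claim about the implementation.

First, consider the following program, with $x=y=0$ initially:

$$\{x:=1;\ x:=0\}\ \Vert\ \{y:=1;\ y:=0\}\ \Vert\ \{\mathrm{await}(x=1\wedge y=1)\}.$$

Let $\varphi$ say that the third thread has not passed its await. Let $B$ consist of the actions of the first and third threads. It is closed before $x:=1$, because $\{x:=1\}$ is a NES of its other two actions. So $x:=1$ is a dynamic right mover whenever $y=0$, and symmetrically for $y:=1$. All external states therefore have $x=y=0$, and the violation of $\varphi$ is missed. The proof of Lemma 2 in [12] uses closure after the step, which the definition does not provide.

*Repair 1.* The set $B$ of a right mover $\sigma\xrightarrow{\alpha}\sigma'$ must also be closed at $\sigma'$.

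Second, consider this program, with $x=0$ and $m$ free initially:

$$\{x:=1;\ \mathrm{lock}(m)\}\ \Vert\ \{\mathrm{await}(x=1);\ \mathrm{lock}(m)\}.$$

Let $\varphi$ say that the second thread does not hold the lock. The two lock operations left-commute vacuously. So $B=A_1$ makes the first thread a left mover after its commit $x:=1$. Its transaction then takes the lock, and the violation is missed. The algorithm of [12] checks that a post-phase can end when run alone, but not that it can end after remote steps.

*Repair 2.* Post-phases must satisfy **F**.

**Corollary 2.** *With both repairs, STR yields, up to $\mathit{err}$ loops, an RTS whose plans are all covering.*

Theorem 1 therefore implies the invariant preservation result of [12] in its repaired form.

**Exponential gains.** For $p\ge2$, the counter program $\mathit{prog}_p$ has a counter $m$, initially 1, variables $s_1,\dots,s_p$, initially 0, and a variable $\mathit{mode}$, initially $\bot$. Its actions are as follows, for $0\le j\le p$ and $1\le i\le p$.

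| Action | Tests | Effect |
|---|---|---|
| $\mathit{set}_j$ | $\mathit{mode}=\bot$ | $\mathit{mode}:=j$ |
| $a_i$ | $\mathit{mode}\in\{0,i\}$, $s_i=0$ | $s_i:=1$, take one unit of $m$ |
| $b_i$ | $s_i=1$ | $s_i:=2$, give one unit of $m$ |
| $o_i$ (visible) | $\mathit{mode}=i$, $s_i=1$ | none |
| $\mathit{err}$ (visible) | $s_1=2,\ \dots,\ s_p=2$ | none |

Mode 0 abstracts the programs of the introduction. The other modes prevent a static merge of $a_i$ with $b_i$. We choose lanes without reference to threads, by grouping the actions that write the same variable. This gives one lane of $\mathit{set}$ actions, the lanes $C_i=\{a_i,b_i\}$, and singleton lanes for the visible actions. The following bounds concern complete reduced systems, without early termination.

**Theorem 4.** *For $\mathit{prog}_p$ the following holds.*

1. *With these lanes and no optional cuts, Algorithm 1 yields at most $4p+2$ states. All transaction graphs together have $O(p^2)$ nodes.*
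2. *Each of the following reductions has at least $2^p$ states:*
   - *(a) a subgraph that contains, for every initial path ending in $\mathit{err}$, a path obtained from it by swapping adjacent actions, with all intermediate words executable;*
   - *(b) a POR that satisfies **D1** and keeps $\mathit{err}$ reachable from every visited state from which it was reachable;*
   - *(c) an RTS in which every plan has the $\mathit{set}$ lane and all $C_i$ as lanes, such as repaired STR with these lanes as threads.*
3. *If every action is its own thread, bounds (a) and (b) hold even when consecutive steps of a thread are first merged into transactions.*
4. *Merging $a_i$ with $b_i$ in all states loses the trace $o_i$.*

**Limitations.** A pre-phase that never commits is dropped, so deadlocks can be lost. Theorems 1 and 2 concern sequences of visible actions. Transferring them to state labels requires the care described in [15]. Finally, a minimal selection in each state need not give the smallest RTS, and the choice of lanes remains heuristic, although every choice is sound.

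## 5 Related Work

The closest work is Laarman's STR [12], from which we take per-state movers and the treatment of post-phase cycles. It descends from Lipton [14], Flanagan and Qadeer [5], and Günther et al. [9]. Cohen and Lamport [3] treat liveness for a fixed reduction. Cartesian POR [8] also builds transactions during the search, one for every thread. Kahlon et al. [10] use lock patterns to refine partial-order constraints in symbolic model checking.

Condition **H**, keys and proviso **S** adapt Valmari's stubborn set conditions [20, 21] to transactions. The proof of Theorem 2 follows the pattern for infinite paths presented by Neele et al. [15]. Covering plans avoid the ignoring problem in the way goal-directed stubborn sets do [17]. Our live sets are a dual form of the guard-based NES closure [13].

It is known that independent critical sections need not be ordered. This idea underlies the lazy happens-before relation [19] and LAPOR [11]. Both concern stateless search and the critical sections of a thread. Theorem 4 makes no claim about them. Our transactions are found per state in a stateful search, may use counting semaphores, and may span threads.

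Agglomeration of Petri net transitions [1] is a static form of TR without processes. It has been applied before stubborn set search [2], extended with further rules [18], and studied for temporal properties [16]. Part 4 of Theorem 4 shows that the merges we use need not be valid statically.

Recent work also concerns reductions specified in the program text. Gangamreddypalli et al. [6] extend Lipton reduction to procedures and parallel composition. Enea et al. [4] study the complexity of checking given atomic blocks, where soundness means that every interleaving has a representative obtained by swaps. Parts 1 and 2(a) of Theorem 4 show that **H** goes beyond such swaps.

## 6 Conclusion

Applying the stubborn set condition to whole transactions combines TR and POR in one theorem that needs no processes. Under the stated provisos, it preserves finite and infinite visible behavior. For counter programs, sufficient conditions can be checked on the transaction graphs of the current state, and the result can be exponentially smaller than with either technique. Good heuristics for lanes, an experimental evaluation, and branching time remain open.

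## A Correctness Proofs

The proofs appear in the order of the statements. They do not rely on the reduction theorems of [9] or [12].

**Proof of Lemma 1.** *Gathering a pre-phase.* We read $w$ from left to right. We rewrite the part read so far, keeping its end state, into the form
$$v\,u_1\cdots u_r .$$
Here $v$ is the projection of that part on $O$, and the $u_j$ are nonempty invisible words over pairwise different lanes. Initially $v$ is empty and $r=0$.

Let $\tau=\mathrm{last}(v)$ and let $\alpha$ be the next action. Treat $u_1,\dots,u_r$ in this order. At its turn, $u_j$ directly follows $v$.

- If the current path of $u_j$ from $\tau$ is not in $\mathsf{Pre}$, *stop*.
- Otherwise use **R** to move $u_j$ to the right. Place it directly before $\alpha$ if $\alpha$ is in its lane, and directly after $\alpha$ if not. Everything it passes is remote for its lane.

After these moves the word is $v\,u\alpha\,z$. Here $u$ is the word of $\alpha$'s lane, or empty if there is none, and $z$ lists the other lane words. If $\alpha\in O$, append it to $v$. If $\alpha$ is in a lane and $u\alpha\notin\mathsf{Pre}$, *stop*. Otherwise $u\alpha$ is invisible, and the required form is restored.

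Only invisible words are moved, so the visible projection never changes. The path $v$ is only ever extended.

*The procedure never stops.* Then all lane actions of $w$ are invisible, and $v$ grows into a path labelled $w|_O$. Suppose $w$ were infinite and $w|_O$ finite. Then $\tau$ would eventually be constant, and some lane would have $\mathsf{Pre}$ paths of unbounded length at $\tau$. This contradicts the finiteness of its scheme. Hence (b) holds.

*Gathering the post-phase.* Now suppose the procedure stops while treating the $n$-th action of $w$. The lane path after $v$ has a shortest prefix $c$ that is not in $\mathsf{Pre}$. It is nonempty and lies in $\mathsf{Post}\cup\mathsf{Ext}$. Together with its unread suffix, $w$ has become a path $v\,c\,y$. While $c\in\mathsf{Post}$, do the following.

- If $y$ has an action of the lane of $c$, write $y=x\beta y'$, where $\beta$ is the first one. By **L** we may replace $c$ by $c\beta$ and $y$ by $xy'$. The step $\beta$ extends a $\mathsf{Post}$ path, so it is invisible.
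- If $y$ is remote, use **F** to extend $c$ by invisible steps to a transaction after which $y$ is executable. For infinite $y$, one of the finitely many transactions serves arbitrarily long prefixes of $y$. By König's lemma it serves $y$.

The loop ends because $y$ or the scheme is finite. We obtain a path $v\,\hat t\,y$ with the visible projection of $w$, where $\hat t$ is a transaction at $\tau$.

*Hoisting.* By **H** there is a transaction $t$ at $\sigma$ such that $w'=vy$ is executable from $\mathrm{last}(t)$ and $\mathrm{vis}(tw')=\mathrm{vis}(w)$. The word $w'$ arises from $w$ by permuting its first $n$ actions, deleting the initial $c$, and deleting finitely many invisible actions. So it is shorter than $w$ if $w$ is finite, and infinite otherwise.

Finally, let $t$ be invisible and $w$ not. Then $\hat t$ is invisible, by the equation in **H**. The word $v$ is the projection on $O$ of the first $n-1$ actions of $w$, and it contains all visible actions among them.

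- If $v$ has a visible action, then $d(w')=d(v)\le d(w)$, and the plan is not covering.
- Otherwise $d(w)\ge n$. Permuting the first $n$ actions then does not move the first visible action to a later position. That action lies after $c$, so deleting $c$ gives $d(w')<d(w)$.

Hence (a) holds. ∎

**Proof of Theorem 1.** Every path of the RTS expands to a path of $\mathit{TS}$. Conversely, let $\sigma$ be a state of the RTS and $w$ a finite path from $\sigma$. We show by induction on $|w|$ that some path of the RTS from $\sigma$ has visible projection $\mathrm{vis}(w)$.

If $w$ is invisible, take the empty path. Otherwise let $\beta$ be its first action, and consider the sequence of keys that **S** provides for $\beta$. Follow it as long as all actions of $w$ are outside in the current plan. By the definition of a key, $w$ stays executable.

If we reach the end of the sequence, the plan there is covering or has $\beta$ in a lane, so $w$ is not an outside path there. In every case, invisible transactions lead us to a state $\sigma'$ where $w$ is executable and contains a lane action.

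Apply Lemma 1 at $\sigma'$. In case (a), take the transition $t$ and apply the induction hypothesis to $w'$. In case (b), apply it at $\sigma'$ to $w|_O$, which is shorter than $w$. ∎

**Proof of Theorem 2.** Transactions are nonempty, so infinite paths of the RTS expand to infinite paths of $\mathit{TS}$.

Conversely, let $w$ be an infinite path from a state $\sigma$ of the RTS. We claim that conclusion (a) of Lemma 1 always holds. In case (b), $w'=w|_O$ is an infinite outside path, so $\sigma$ has a key $t$. Every finite prefix of $w'$ is executable from $\mathrm{last}(t)$, and by König's lemma so is $w'$. We have $\mathrm{vis}(tw')=\mathrm{vis}(w)$. If $w$ has a visible action, then $d(w')\le d(w)$ and the plan is not covering. This proves the claim.

Start with an infinite path $w$ from $\sigma_0$ and iterate the claim. We get an infinite path $t_1t_2\cdots$ of the RTS and infinite paths $w_n$ with
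$$\mathrm{vis}(w)=\mathrm{vis}(t_1\cdots t_n)\,\mathrm{vis}(w_n)\qquad\text{for all } n.$$
Thus $\mathrm{vis}(t_1t_2\cdots)$ is a prefix of $\mathrm{vis}(w)$. Suppose it is a proper prefix. Then from some point on, every $t_n$ is invisible and every $w_n$ has a visible action. From that point $d(w_n)$ never increases, and it decreases at every covering plan. This happens infinitely often, which is impossible. ∎

**Proof of Lemma 2.** Neither word changes data that the other reads or writes, and effects on counters add up. This gives (c), and leaves only the counter bounds to check in (a) and (b). In (b) they hold by assumption.

For (a), it suffices to swap single actions $\alpha\beta$, where $\alpha$ does not feed $\beta$. Consider a counter $m$. If $\beta^-(m)=0$, then $\beta$ neither needs nor lowers $m$. Otherwise $\alpha^+(m)=0$, so $m$ is at least $\alpha^-(m)+\beta^-(m)$ before the two steps. In both cases $m$ permits the order $\beta\alpha$. ∎

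**Proof of Lemma 3.** An obstacle at $\pi$ that $\Lambda$ does not touch is not touched by $E\subseteq\Lambda$. It is therefore an obstacle at $\tilde\pi$, and no $\Lambda$-step removes it. Every action of $X\setminus\Lambda$ has such an obstacle. Both claims follow by induction along the path. ∎

**Proof of Lemma 4.** Let $I$ be admissible, $O=A\setminus\bigcup I$ and $E=E_I$. Let $\sigma\xrightarrow{v}\tau$ be an $O$-path. By Lemma 3 it is an $E$-path. It is thus invisible, which gives the covering property.

*The scheme for $C\in I$ at $\tau$.* Take the paths $u$ from $\tau$ whose word also labels a path from the root of $G_C$. Both paths are unique, since actions are deterministic. Put $u$ in $\mathsf{Ext}$ if the graph path ends in an $\mathsf{Ext}$ node. Otherwise put $u$ in $\mathsf{Pre}$ if all edges of the graph path are $E$-right, and in $\mathsf{Post}$ if not.

Let $\pi$ and $\tilde\pi$ be the states that $u$ reaches from $\sigma$ and from $\tau$. By **T2**, $u$ neither reads nor writes a variable on which $\sigma$ and $\tau$ differ. On counters, $\tilde\pi-\pi=\tau-\sigma$. Hence $\tilde\pi$ is an $E$-variant of $\pi$.

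If $u\notin\mathsf{Ext}$, then by **T3** every action of $C$ disabled at $\pi$ is disabled at $\tilde\pi$. So every $C$-step from $\tilde\pi$ follows an edge of $G_C$, and the scheme has the required extensions. Steps within $\mathsf{Pre}$ are $E$-right and hence invisible. If $u\in\mathsf{Post}$, then $\pi$ is $E$-left by **T1**, so the steps extending $u$ are invisible.

Now let $x$ be a remote path from $\tilde\pi$. By Lemma 3 it uses only actions of $\Lambda_E(\pi)$.

*Condition **R**.* We use induction on $u$, the empty case being trivial. Let $u=u'\alpha\in\mathsf{Pre}$. Its last edge is $E$-right, so Lemma 2(a) moves $\alpha$ behind $x$. Now $x$ is a remote path from $\mathrm{last}(u')$, and the induction hypothesis moves $u'$ behind $x$.

*Condition **L**.* Let $u\in\mathsf{Post}$, and let $\alpha\in C$ be enabled after $x$. Since $\pi$ is $E$-left, Lemma 3 shows that $\alpha$ is enabled at $\pi$. Therefore no action of $x$ conflicts with $\alpha$ or feeds it. Lemma 2(a) turns $x\alpha$ into $\alpha x$.

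*Condition **F**.* Let $u\in\mathsf{Post}$. By **T1** its node reaches an $\mathsf{Ext}$ node. Let $\alpha$ label the first edge of a shortest such path. As $\pi$ is $E$-left, $\alpha$ conflicts with no action of $\Lambda_E(\pi)\supseteq E$ and takes no counter that such an action takes. So $\alpha$ is enabled at $\tilde\pi$, and by Lemma 2(b), $x$ is executable after it. The path $u\alpha$ is in $\mathsf{Post}\cup\mathsf{Ext}$. Induction on the distance to an $\mathsf{Ext}$ node gives **F**.

*Condition **H** and keys.* Let $t'$ be any transaction at $\sigma$. By **T2**, **T4** and Lemma 2(b), $v$ is executable from $\mathrm{last}(t')$. So $t'$ is a key if it is invisible. If $t$ is a transaction at $\tau$, its word labels a transaction $t'$ at $\sigma$. By Lemma 2(c), $t'v$ ends in $\mathrm{last}(t)$. Since $v$ is invisible, $\mathrm{vis}(t'v)=\mathrm{vis}(vt)$. ∎

**Proof of Theorem 3.** *Part 1.* By the construction of $G_C$, every lane tolerates $\emptyset$. So the set of all lanes is admissible, and the algorithm only ever assigns admissible sets to $I$.

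Monotonicity of $\mathrm{Live}$ gives two facts. If $K\subseteq J$, then $E_J\subseteq E_K$. And a lane that tolerates a set tolerates all its subsets.

Let $K\subseteq J$ be admissible. Every lane of $K$ then tolerates $E_J$, so the inner loop never removes a lane of $K$. When the loop ends, $E_J\subseteq E_K$ has no visible action. Hence the attempt to remove $C$ succeeds whenever $I\setminus\{C\}$ has an admissible subset.

Suppose the result had a proper admissible subset $K$. Take a lane $C$ of the result that is not in $K$. At the turn of $C$ we had $K\subseteq I\setminus\{C\}$, so $C$ would have been removed. This proves minimality.

With $k$ lanes there are $O(k^3)$ tolerance checks. Each needs one least fixed point per node, a graph search, and comparisons of pairs of actions. The running time is therefore polynomial.

*Part 2.* By Lemma 4 all plans are covering, so Theorem 1 applies. The transactions of a lane at $\sigma$ depend only on its graph, which gives the subgraph claim.

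*Part 3.* Counter programs are finitely branching, and finite acyclic graphs give finite schemes. In each state, either there is an invisible transaction, which is a key by Lemma 4, or $O=\emptyset$. All plans are covering, so Theorem 2 applies. ∎

**Proof of Corollary 1.** Let $B$ be the stubborn set at $\sigma$. The only lane is $B\cup\{\mathit{err}\}$ if $\sigma$ violates $\varphi$ or an enabled action of $B$ can change $\varphi$. Otherwise it is $B$. In every scheme, $\mathsf{Pre}$ holds only the empty path, $\mathsf{Post}$ is empty, and the single lane steps are the transactions. Conditions **R**, **L** and **F** are trivial.

Let $\sigma\xrightarrow{v}\tau$ be an outside path. An action $\alpha\in B\cap\mathit{en}(\sigma)$ strongly commutes with every action of $v$. This includes $\mathit{err}$, which is outside only if $\alpha$ cannot change $\varphi$. By induction on $v$, both $\alpha v$ and $v\alpha$ are executable from $\sigma$ and reach the same state. So $\alpha$ is a key. By **N**, every action of $B$ enabled at $\tau$ is enabled at $\sigma$. This gives **H** for the actions of $B$.

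Suppose $\mathit{err}$ is in the lane and enabled at $\tau$. Then $\sigma$ violates $\varphi$, either by the choice of the lane or because the visibility proviso prevents $v$ from changing $\varphi$. So the loop $\mathit{err}$ can precede $v$, and **H** holds for it too.

For **S**, note that a plan with $\mathit{err}$ in its lane is covering. This settles $\beta=\mathit{err}$. For any other $\beta$, the ignoring proviso supplies a sequence of keys to a state where $\beta$ is in the lane. ∎

**Proof of Corollary 2.** The lanes are the threads and $\{\mathit{err}\}$. Since $O=\emptyset$, the plan is covering and **H** is trivial. A single $\mathit{err}$ step is a transaction. The paths of thread $i$ receive the phases that STR assigns to them. Condition **F** is Repair 2.

For **R**, let $u=u'\alpha\in\mathsf{Pre}$, let $B$ be the set of its last step, and let $x$ be a remote path from $\mathrm{last}(u)$. By Repair 1 and **N**, a first $B$-action in $x$ would be enabled at $\mathrm{last}(u)$ and hence lie in $A_i$. So $x$ avoids $B$. Then $\alpha$ right-commutes with every action of $x$, including $\mathit{err}$, because $\alpha$ does not disable $\varphi$. Move $\alpha$ behind $x$ and continue with $u'$.

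For **L**, let $B\supseteq A_i$ be the left mover set at $\mathrm{last}(u)$. Let $x\alpha$ be executable there, with $x$ remote and $\alpha\in A_i$. As before, $x$ avoids $B$. By **N**, $\alpha$ is enabled at $\mathrm{last}(u)$. So it left-commutes with every action of $x$, including $\mathit{err}$, because it does not enable $\varphi$. ∎

**Proof of Theorem 4.** Let $Q$ be the set of the $2^p$ states with $\mathit{mode}=0$, $m=1$ and all $s_i\in\{0,2\}$. For $q\in Q$, let $U(q)=\{i : s_i=0\}$.

*Part 1.* Let $q\in Q$ and $i\in U(q)$. Put $E=\bigcup_{j\in U(q)\setminus\{i\}}C_j$. Consider the state $q$ and its $a_i$-successor $\pi$. In both, every action outside $E\cup C_i$ has an obstacle that $E$ does not touch:

- the actions $\mathit{set}_j$ and $o_j$ have a false test on $\mathit{mode}$;
- the actions of a finished lane $C_j$ have a false test on $s_j$;
- $\mathit{err}$ has the false test $s_i=2$.

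All actions of $E$ are live at $q$. Hence $E_{\{C_i\}}=E$, and $\Lambda_E(\pi)=E$ for the lane $C_i$. The action $a_i$ gives nothing and conflicts with no action of $E$. Its step is thus $E$-right, and so also $\emptyset$-right.

After $b_i$, some $a_j$ or $\mathit{err}$ is enabled. Since $b_i$ feeds the former and conflicts with the latter, its step is not $\emptyset$-right. Its target has no $C_i$-step, so that node is or becomes $\mathsf{Ext}$. Therefore $G_{C_i}$ is the path $a_ib_i$, with phases $\mathsf{Pre},\mathsf{Pre},\mathsf{Ext}$.

Conditions **T1** and **T2** follow. Condition **T3** holds through the tests on $s_i$, and **T4** holds because $m$ returns to 1. So $\{C_i\}$ is admissible.

Now let $U(q)\neq\emptyset$, and let $I$ contain no $C_i$ with $i\in U(q)$. Then $E_I$ includes all these lanes and touches every obstacle of $\mathit{err}$. So either $\mathit{err}\in E_I$, or the lane of $\mathit{err}$ is selected and violates **T3**. Thus $I$ is not admissible.

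Consequently, every minimal admissible selection at such a $q$ is a single $C_i$ with $i\in U(q)$. When $U(q)=\emptyset$, only the loop $\mathit{err}$ is enabled. Mode 0 is entered only by the transaction $\mathit{set}_0$, so the RTS has at most $p+1$ states in that mode. Each mode $j\ge1$ has just three reachable states. With the initial state, this makes at most $4p+2$ states. The graphs at each of them have $O(p)$ nodes in total.

*Part 2(a).* Every ordering $i_1,\dots,i_p$ of the indices gives a path
$$\mathit{set}_0\ a_{i_1}b_{i_1}\cdots a_{i_p}b_{i_p}\ \mathit{err}.$$
Each action after the first is disabled just before its predecessor fires. So no swap is possible, and the subgraph contains all these paths. Together they visit all of $Q$.

*Part 2(b).* The reduction keeps $\mathit{set}_0$, since $\mathit{err}$ is unreachable in the other modes. At a visited $q\in Q$ with $U(q)\ne\emptyset$, the selected set $B$ must contain some $a_i$ with $i\in U(q)$.

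Suppose $a_j\notin B$ for some $j\in U(q)$. The word $a_jb_ja_i$ is executable from $q$. If $b_j\in B$, then **D1** makes $b_ja_j$ executable from $q$. Otherwise it makes $a_ia_jb_j$ executable. Neither word is. So all $a_j$ with $j\in U(q)$ are explored. After $a_j$ only $b_j$ is enabled, so it is explored as well. By induction, all of $Q$ is visited.

*Part 2(c).* Consider a nonempty path $u$ within the $\mathit{set}$ lane or some $C_i$ that starts in a reachable state and ends in $Q$. Its word is $\mathit{set}_0$, $a_ib_i$ or $b_i$. At its end, a remote action $\beta$ is enabled, namely some $a_j$ or $\mathit{err}$. The word $\beta u$ is not executable from its start. By **R**, $u$ is not in $\mathsf{Pre}$. It has no extension in its lane, so by **F** it is not in $\mathsf{Post}$.

Hence $\mathit{set}_0$ is a transaction at $\sigma_0$. From each visited $q\in Q$ and for each $i\in U(q)$, the RTS executes $a_ib_i$ as one transaction or as two. So it visits all of $Q$.

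*Part 3.* The only consecutive steps of one thread are repetitions of a visible self-loop. A transaction contains at most one visible step, so nothing is merged, and parts 2(a) and 2(b) apply unchanged.

*Part 4.* The path $\mathit{set}_i\,a_i\,o_i$ has trace $o_i$, and $o_i$ is enabled only between $a_i$ and $b_i$. ∎
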